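\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Up}{\boldsymbol{U}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\Rc}{R^{\circ}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wpone}{\quad\mbox{w.p.1}}
\newcommand{\head}[1]{\par\medskip{\em #1}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{A Lossy AEP and Recurrence Theorem for Ergodic Sources\\
under Distortion Measures of Negative Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract --- }
The asymptotic equipartition property (AEP) and the recurrence theorem of
Wyner, Ziv, Ornstein and Weiss hold for every ergodic source on a finite
alphabet. For approximate matching, exact exponents have been identified only
under strong mixing conditions. We prove lossy versions of both theorems with
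no mixing condition. They hold for distortion measures of negative type,
such as Hamming distortion, absolute error and squared error, assuming a finite
moment and an alphabet whose closed bounded sets are compact. If matches are
required to be statistically typical, the probability of a match and the time
until a match have the same almost sure exponent. It is the
distribution-preserving, or ``perfect realism,'' rate-distortion function
$\Rc(D)$. For unrestricted matches the exponents need not exist, but all their
limit points lie between Shannon's $R(D)$ and $\Rc(D)$.

For squared error we show that $\Rc(D)-R(D)$ is at most
$\frac12\log_2\frac43\approx0.2075$ bits per real sample. Matching a
finite-variance ergodic source against its own past is therefore within this
constant of optimal at every distortion level, and the constant is best
possible. When the differential entropy rate is also finite, the gap vanishes
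as $D\downarrow0$. For such sources we prove the relation between densities and
balls proposed by Dembo and Kontoyiannis, as an almost sure double limit, for
every i.i.d.\ reference measure that has a density and finite relative entropy.

\medskip

\noindent{\bf Index Terms --- } Rate-distortion theory, recurrence times,
pattern-matching, ergodic sources, positive definite kernels.

\section{Introduction}

\subsection{Exact Matching}

Two limit theorems explain why a source can be compressed by pointing into its
own past. Let $\Xp=\{X_n\}$ be a stationary ergodic source on a finite alphabet,
with entropy rate $H$, and let $P_n$ be the law of $X_1^n=(X_1,\ldots,X_n)$. Let
$T_n$ be the distance back to the last occurrence of $X_1^n$. Then
\begin{equation}
-\frac1n\log P_n(X_1^n)\to H
\qquad\mbox{and}\qquad
\frac1n\log T_n\to H\wpone.
\label{eq:lossless}
\end{equation}
The first statement is the AEP, or Shannon-McMillan-Breiman theorem. The second
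is due to Wyner and Ziv \cite{WZ} and to Ornstein and Weiss \cite{OW}. Since
$T_n$ can be described in about $\log T_n$ nats, it says that an idealized
Lempel-Ziv code is optimal. Neither statement needs more than ergodicity, which
is why the code is universal.

\subsection{Approximate Matching}

Now allow distortion $D$. Let $B(X_1^n,D)$ be the set of strings within average
distortion $D$ of $X_1^n$, and let $T_n(D)$ be the distance back to the last
such string. The quantities in (\ref{eq:lossless}) become
\begin{equation}
-\frac1n\log P_n(B(X_1^n,D))
\qquad\mbox{and}\qquad
\frac1n\log T_n(D).
\label{eq:two}
\end{equation}
The first is the rate of a random codebook drawn from the source distribution.
The second is the rate of an idealized lossy Lempel-Ziv code, in which encoder
and decoder share the past of the source.

\paragraph{Mixing Sources.}
When the codebook process is i.i.d.\ or satisfies a strong mixing condition,
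ball probabilities can be evaluated by large deviations
\cite{LS,YK,DK99,Chi}. Dembo and Kontoyiannis \cite{DK} call the result the
generalized AEP and build a theory of lossy compression on it. For an i.i.d.\
source with marginal $P$, the first quantity in (\ref{eq:two}) tends to a limit
$R_1(P,P,D)$. This limit is usually larger than the rate-distortion function
$R(D)$, and one would like to know by how much.

\paragraph{Ergodic Sources.}
Without mixing, the large deviations approach breaks down
\cite[Remark~4]{DK}. What remains is the upper bound $R(D/2)$ for metric
distortion measures \cite{SG,KM}. For squared error the same argument gives
$R(D/4)$, which can exceed $R(D)$ by a full bit per sample.

\paragraph{Small Distortion.}
It is argued heuristically in \cite[Section~2.5]{DK} that, when $n$ is large and
$D$ is small, ratios of ball probabilities should behave like densities. For
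finite alphabets this is proved there. For real-valued sources, with
$n\to\infty$ first, it is proved only in the i.i.d.\ case.

\subsection{Main Themes, Outline}

The method of this paper replaces mixing of the source by positive definiteness
of the kernel $e^{-\lambda\rho(x,y)}$, where $\rho$ is the distortion measure.

In Section~2 we prove a lossy form of (\ref{eq:lossless}) for ergodic sources,
under this condition together with a compactness and a moment condition
(Theorem~1). The only obstruction to convergence in (\ref{eq:two}) turns out to
be matching strings whose statistics differ from those of the source. Once they
are ignored, both quantities converge to $\Rc(D)$, the least information rate
between two copies of the source coupled with distortion at most $D$. Examples
show that the theorem fails if either the restriction on matches or the
condition on $\rho$ is dropped.

In Section~3 we turn to squared error and finite-variance sources. We show that
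the limit points of (\ref{eq:two}) exceed $R(D)$ by at most $0.2075\ldots$ bits
per real sample, and that no smaller constant will do (Theorem~7). For sources
on compact alphabets we also give a sequential code, using no shared past, that
achieves every rate above $\Rc(D)$.

In Section~4 we prove the heuristic of \cite{DK} for ergodic sources with finite
variance and finite differential entropy rate, and for absolutely continuous
i.i.d.\ reference measures at finite relative entropy (Theorem~10). The limits
in $n$ and $D$ may be taken together in any manner.

\section{The Generalized AEP Without Mixing}

\subsection{Notation and Definitions}

Throughout, $\Xp=\{X_n\,;\,n\in\mathbb{Z}\}$ is stationary and ergodic with
values in $A$, and $\log$ is the natural logarithm. The distortion measure
$\rho:A\times A\to[0,\infty)$ satisfies the following two conditions.
\begin{itemize}
\item[(A1)] $\sqrt\rho$ is a metric on $A$ for which closed bounded sets are
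compact, and $E\rho(X_1,o)<\infty$ for some $o\in A$.
\item[(A2)] $\rho$ has {\em negative type}: for every $\lambda>0$ the kernel
$e^{-\lambda\rho(x,y)}$ is positive semidefinite.
\end{itemize}
By Schoenberg's theorem \cite{Sch}, (A2) holds exactly when $(A,\sqrt\rho)$
embeds isometrically in a Hilbert space. Examples are Hamming distortion on a
finite alphabet, and $\rho(x,y)=|x-y|^p$ on $\RL^d$ for $0<p\le2$.

For $x,y\in A^n$ put $\rho_n(x,y)=n^{-1}\sum_i\rho(x_i,y_i)$ and
$B(x,D)=\{y:\rho_n(x,y)\le D\}$. For $D>0$ define
\begin{align*}
R_n(D)&=\tfrac1n\inf\{I(X_1^n;Y_1^n):\ E\rho_n(X_1^n,Y_1^n)\le D\},\\
\Rc_n(D)&=\tfrac1n\inf\{I(X_1^n;Y_1^n):\ E\rho_n(X_1^n,Y_1^n)\le D,\ Y_1^n\sim P_n\},
\end{align*}
where $Y_1^n$ takes values in $A^n$. A joint law with two equal marginals is
called a {\em self-coupling}. Both functions are convex and nonincreasing. The
rate-distortion function is $R(D)=\lim_nR_n(D)=\inf_nR_n(D)$. The
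{\em distribution-preserving rate-distortion function} is
\[
\Rc(D)=\lim_{n\to\infty}\Rc_n(D).
\]
We show below that this limit exists and is finite. By convexity, $R$ and $\Rc$
are then continuous on $(0,\infty)$.

The {\em $k$-type} of a string is the empirical distribution of its overlapping
$k$-blocks. A sequence of Borel sets $G_n\subset A^n$ is {\em generic} if, for
every $k$ and every choice of strings $y^{(n)}\in G_n$, the $k$-type of
$y^{(n)}$ converges weakly to $P_k$. It is {\em typical} if it is generic and
$X_1^n\in G_n$ eventually, w.p.1. Typical sequences exist by the ergodic
theorem. For example, take the strings whose $k$-types are within Prohorov
distance $1/j_n$ of $P_k$ for all $k\le j_n$, where $j_n\to\infty$ slowly enough.

The recurrence time to a match in $G_n$ is
\[
T_n(D;G_n)=\inf\{k\ge n:\ X_{1-k}^{n-k}\in B(X_1^n,D)\cap G_n\},
\]
and $T_n(D)=T_n(D;A^n)$. The condition $k\ge n$ places the match entirely in
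the past.

\subsection{The AEP and the Recurrence Theorem}

\head{Theorem 1. Lossy AEP and Recurrence for Ergodic Sources:}
Let $\Xp$ be stationary and ergodic, assume (A1) and (A2), and let $D>0$.

(a) For every typical sequence $\{G_n\}$,
\[
\lim_{n\to\infty}-\frac1n\log P_n\big(B(X_1^n,D)\cap G_n\big)
=\lim_{n\to\infty}\frac1n\log T_n(D;G_n)=\Rc(D)\wpone.
\]

(b) With probability one, the lower and upper limits of both sequences in
(\ref{eq:two}) lie in the interval $[R(D),\Rc(D)]$.

\head{Remark 1:}
Suppose $A$ is finite and the support of the process is uniquely ergodic. The
strings of positive probability then form a typical sequence. So both sequences
in (\ref{eq:two}) converge to $\Rc(D)$, with no restriction on the matches.

\head{Example 1: Unrestricted exponents can oscillate.}
Take Hamming distortion on $\{0,1\}$ and $D=0.3$. Let $L_1=200$, let $p_j$ be a
prime in $[L_j^2,2L_j^2]$, and let $L_{j+1}=\lceil e^{3p_j}\rceil$. Start from
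i.i.d.\ Bernoulli$(1/4)$ variables $\xi_i$. For each $j$, overwrite with zeros a
run of $L_j$ sites in every period of length $p_j$, using independent uniform
phases. The resulting process $\Xp$ is a factor of the product of an ergodic
rotation and an i.i.d.\ process, so it is ergodic.

Along $n=L_j$ the all-zero string is eventually a match. It has probability at
least $1/p_j$ and occurs in every period. Both sequences in (\ref{eq:two})
therefore tend to zero along this subsequence.

Now let $n=p_j$. The levels up to $j$ overwrite at most $0.02n$ sites of any
$n$-block. The higher levels meet $[-e^n,n]$ with probability at most $e^{-n}$.
When they are absent, a match requires two independent $\xi$-blocks to differ in
at most $0.34n$ places. The mean is $0.375n$, so this has probability at most
$e^{-cn}$ for some $c\in(0,1)$. By Markov's inequality and the Borel-Cantelli
lemma, both sequences have upper limit at least $c/2$.

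\head{Example 2: Negative type cannot be dropped.}
Let $A=\{0,1\}\times\{1,2,3\}$. For distinct letters, put $\rho=1$ if their
first coordinates differ and $\rho=2$ otherwise. Then (A1) holds. Let the first
coordinate of $X_i$ alternate, with a uniform phase, and let the second
coordinates be i.i.d.\ uniform. For $D<1$ a match must have the same phase, and
must agree in more than half of the second coordinates. Hence
$P_n(B(X_1^n,D))\le e^{-cn}$, with $c>0$ independent of $D<1$.

On the other hand, consider the self-coupling with opposite phases and
independent second coordinates. It has distortion $1$ and mutual information
$\log2$. Mixing it with the identity coupling gives
$\limsup_n\Rc_n(D)\le(1-D)\log3$. So the upper bound in Theorem~1 fails for $D$
near~1.

\head{Discussion of Proof:}
The lower bounds come from counting. For the upper bounds we must produce many
close pairs of strings that the source actually emits. With mixing, this is done
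by concatenating good pairs of short blocks. An ergodic source may give zero
probability to almost all such concatenations.

We use the concatenations only to build a test vector. By (A2), the
Cauchy-Schwarz inequality against this vector gives a lower bound on
$\sum_{x,y\in S}e^{-\lambda n\rho_n(x,y)}$, for {\em any} set $S$ of generic
strings. It follows that all such sets of full exponential size contain the same
proportion of close pairs, to first order in the exponent (Proposition~4). For
recurrence, we apply this to the strings that the past has not yet matched. While
that set is large, most of its members remove a substantial part of it when they
occur. Once it is small, the next block is unlikely to fall in it.

\head{Historical Remarks:}
Lossy coding by matching against the source was studied by Steinberg and Gutman
\cite{SG} and by {\L}uczak and Szpankowski \cite{LS}. Yang and Kieffer \cite{YK}
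found its rate for a class of mixing sources and showed that it is suboptimal.
The bound $R(D/2)$ of \cite{SG} was given an almost sure form by Kanaya and
Muramatsu \cite{KM}, and was extended to Gibbs fields by Kontoyiannis \cite{K03}.
For a metric $\rho$ one has $\Rc(D)\le R(D/2)$, by taking two copies of the
source that are conditionally independent given a reproduction. The lower bound
$R(D)$ for ball probabilities is the known pointwise converse \cite{Kie,KZ}.

The function $\Rc$ comes from distribution-preserving quantization
\cite{LKK,SLY}. It is the perfect realism case of the rate-distortion-perception
function of Blau and Michaeli \cite{BM}. For i.i.d.\ sources on a finite
alphabet, the first limit in (a) is a calculation with types. Theorem~1 does not
cover waiting times in an {\em independent} realization. For ergodic sources
these can misbehave even under exact matching \cite{Shi}.

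\subsection{Distances Between Generic Strings}

In this subsection $A$ is finite and $H$ is the entropy rate of $\Xp$. For
$\lambda\ge0$ let
\[
K_\lambda(x,y)=e^{-\lambda n\rho_n(x,y)},\qquad x,y\in A^n.
\]
This matrix is a tensor power of the one in (A2), so it is positive
semidefinite. Let
\[
F_n(\lambda)=\min\{I(X_1^n;Y_1^n)+\lambda nE\rho_n(X_1^n,Y_1^n)\},
\]
where the minimum is over self-couplings of $P_n$. The following dual formula is
closely related to the representation of the Sinkhorn entropy by Feydy et al.\
\cite{Fey}.

\head{Lemma 2. Characterization of the Rate Function:}
We have
\begin{equation}
F_n(\lambda)=\min\big\{-2E\log(K_\lambda v)(X_1^n):\ v\ge0,\
\langle v,K_\lambda v\rangle\le1\big\}.
\label{eq:dual}
\end{equation}
The limit $F(\lambda)=\lim_nF_n(\lambda)/n$ exists. It is concave and Lipschitz,
with $F(0)=0$ and $0\le F\le\log|A|$. For $D>0$ the limit $\Rc(D)$ exists and
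equals $\max_{\lambda\ge0}[F(\lambda)-\lambda D]$.

\head{Proof:}
Write $K=K_\lambda$. Maximize $2E\log w(X_1^n)-\langle w,Kw\rangle$ over vectors
$w$ that are positive on the support of $P_n$ and zero elsewhere. A maximizer
exists because $\langle w,Kw\rangle\ge\sum_xw(x)^2$. It satisfies
$w(x)\,Kw(x)=P_n(x)$. Thus $\langle w,Kw\rangle=1$, and
$\pi(x,y)=w(x)w(y)K(x,y)$ is a self-coupling. For any self-coupling $\pi'$,
\[
I_{\pi'}+\lambda nE_{\pi'}\rho_n=H(\pi'\|\pi)-2E\log Kw(X_1^n),
\]
where $H(\cdot\|\cdot)$ is relative entropy. So
$F_n(\lambda)=-2E\log Kw(X_1^n)$. For any $v$ as in (\ref{eq:dual}), the
inequalities of Jensen and Cauchy-Schwarz give
\[
E\log\frac{Kv(X_1^n)}{Kw(X_1^n)}\le\log\langle w,Kv\rangle\le0.
\]
This proves (\ref{eq:dual}). Taking tensor products in (\ref{eq:dual}) shows
that $F_{n+m}\le F_n+F_m$, so $F$ exists. The functions $F_n/n$ are concave and
uniformly Lipschitz, vanish at zero, and take values in $[0,\log|A|]$. By convex
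duality, $\Rc_n(D)=\max_\lambda[F_n(\lambda)/n-\lambda D]$. Only
$\lambda\le D^{-1}\log|A|$ matters here, so we may pass to the limit.
\qed

\head{Lemma 3. Counting Bounds and a Test Vector:}
Let $\{\Gamma_n\}$ be generic, $\lambda\ge0$ and $D>0$.
\begin{itemize}
\item[(a)] Uniformly in $y\in\Gamma_n$,
$\ \sum_{x\in\Gamma_n}K_\lambda(x,y)\le e^{n(H-F(\lambda))+o(n)}$. In
particular, $|\Gamma_n|\le e^{nH+o(n)}$ and
$|\Gamma_n\cap B(y,D)|\le e^{n(H-\Rc(D))+o(n)}$.
\item[(b)] Uniformly in $y\in A^n$,
$\ |\Gamma_n\cap B(y,D)|\le e^{n(H-R(D))+o(n)}$.
\item[(c)] There are vectors $v_n\ge0$ with
$\langle v_n,K_\lambda v_n\rangle\le1$ and
$K_\lambda v_n(x)\ge e^{-nF(\lambda)/2-o(n)}$, uniformly in $x\in\Gamma_n$.
\end{itemize}

\head{Proof:}
Fix $k$. For a law $\pi$ on $A^k\times A^k$, let $\mathcal H(\pi)$ be the
conditional entropy of the first block given the second. The joint $k$-type
$\pi$ of a pair $(x,y)$ is a convex combination of $k$ types of non-overlapping
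blocks, one for each phase. By concavity, one of these has conditional entropy
at most $\mathcal H(\pi)$. There are polynomially many types. So, given $y$, the
number of $x$ with joint $k$-type $\pi$ is at most
$\exp\{(n/k)\mathcal H(\pi)+O(\log n)\}$.

For each $n$ take the worst $y$, and the type that contributes most to the sum
in (a) or to the count in (b). Any limit point $\pi$ of these types has first
marginal $P_k$, so $\mathcal H(\pi)=H(X_1^k)-I_\pi$. In case (a) the second
marginal is also $P_k$, and the growth exponent is at most
\[
\tfrac1k\big[H(X_1^k)-I_\pi-\lambda kE_\pi\rho_k\big]
\le\tfrac1k\big[H(X_1^k)-F_k(\lambda)\big].
\]
In case (b) we have $E_\pi\rho_k\le D$, so the exponent is at most
$H(X_1^k)/k-R_k(D)$. Now let $k\to\infty$. The last two claims in (a) follow by
taking $\lambda=0$, and by noting that $K_\lambda\ge e^{-\lambda nD}$ on the
ball and optimizing over $\lambda$.

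For (c), let $w$ attain (\ref{eq:dual}) at length $k$. Put
$\psi=-2\log K_\lambda w$, a finite function on $A^k$ with mean $F_k(\lambda)$.
For each phase $s$, let $w^{(s)}$ be the tensor product of copies of $w$ on the
complete blocks of that phase, with a fixed point mass on the remaining sites.
Let $v$ be the average of these $k$ vectors. By convexity of the quadratic form,
$\langle v,K_\lambda v\rangle\le1$.

For $x\in\Gamma_n$, the sum of $\psi$ over all overlapping blocks of $x$ is
$nF_k(\lambda)+o(n)$. For some phase $s$ the sum is therefore at most
$nF_k(\lambda)/k+o(n)$. Then
\[
K_\lambda v(x)\ge\tfrac1kK_\lambda w^{(s)}(x)\ge e^{-nF_k(\lambda)/(2k)-o(n)}.
\]
Letting $k$ grow slowly with $n$ gives (c).
\qed

\head{Proposition 4. Distance Distribution of Large Sets:}
Let $\{\Gamma_n\}$ be generic and $D>0$. Suppose that $S_n\subset\Gamma_n$ and
$n^{-1}\log|S_n|\to H$ along some sequence of $n$. Along that sequence,
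\[
\#\{(x,y)\in S_n\times S_n:\ \rho_n(x,y)\le D\}=|S_n|^2\,e^{-n\Rc(D)+o(n)}.
\]

\head{Proof:}
The upper bound follows from Lemma~3(a). For the lower bound we use two slopes,
because $F$ need not be differentiable.

Fix $\alpha_1,\alpha_2>0$ with sum one. Cut each string into two parts, of
lengths $n_1=\lfloor\alpha_1n\rfloor$ and $n_2=n-n_1$. The first parts of the
strings in $\Gamma_n$ form a generic sequence, and so do the second parts.
Indeed, along any subsequence on which all their types converge, the limits
define stationary laws $\mu_1,\mu_2$ such that $\alpha_1\mu_1+\alpha_2\mu_2$ is
the law of $\Xp$. An ergodic law is extreme, so $\mu_1$ and $\mu_2$ both equal it.

Let $(x,y)$ be uniform on $S_n\times S_n$, and let $s_i$ be its total distortion
on part $i$. For $\lambda_1,\lambda_2\ge0$ put
$K=K_{\lambda_1}\otimes K_{\lambda_2}$. Let $v$ be the tensor product of the two
vectors from Lemma~3(c), and let $u$ be the uniform distribution on $S_n$. By
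Cauchy-Schwarz,
\[
Ee^{-\lambda_1s_1-\lambda_2s_2}=\langle u,Ku\rangle\ge\langle u,Kv\rangle^2
\ge e^{-n_1F(\lambda_1)-n_2F(\lambda_2)-o(n)}.
\]
Lemma~3(a), applied to each part, bounds the same expectation from above by
$|S_n|^{-1}e^{nH-n_1F(\lambda_1)-n_2F(\lambda_2)+o(n)}$. Hence
\begin{equation}
\frac1n\log Ee^{-\lambda_1s_1-\lambda_2s_2}\to
-\alpha_1F(\lambda_1)-\alpha_2F(\lambda_2).
\label{eq:mgf}
\end{equation}

Suppose $F$ is differentiable at $\lambda_1>0$ and $\lambda_2>0$. Tilt the law of
$(x,y)$ by $e^{-\lambda_1s_1-\lambda_2s_2}$. By (\ref{eq:mgf}) and Chernoff's
bound, $s_i/n_i\to F'(\lambda_i)$ in probability under the tilted law. If
$\sum_i\alpha_iF'(\lambda_i)<D$, undoing the tilt gives
\begin{equation}
\limsup_n-\frac1n\log\Pr\{s_1+s_2\le nD\}\le
\sum_i\alpha_i\big[F(\lambda_i)-\lambda_iF'(\lambda_i)\big].
\label{eq:tilt}
\end{equation}

Take $0<D'<D$, and let $\lambda^*$ maximize $F(\lambda)-\lambda D'$. If
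$\lambda^*=0$, then $F'\le D'$ wherever it exists. In that case the right side
of (\ref{eq:tilt}) tends to $0=\Rc(D')$ as $\lambda_1=\lambda_2\downarrow0$
through points of differentiability. If $\lambda^*>0$, choose points of
differentiability $\lambda_1>\lambda^*>\lambda_2>0$. Then
$F'(\lambda_1)\le D'\le F'(\lambda_2)$, and we choose the weights so that
$\sum_i\alpha_iF'(\lambda_i)=D'$. [If one weight is zero, use the other slope on
both halves.] As $\lambda_1,\lambda_2\to\lambda^*$, the right side of
(\ref{eq:tilt}) tends to $F(\lambda^*)-\lambda^*D'=\Rc(D')$. Finally let
$D'\uparrow D$.
\qed

\head{Corollary 5. Few Strings Have Few Neighbors:}
Let $\{\Gamma_n\}$ be generic and $D,\delta>0$. For $S\subset\Gamma_n$ put
\[
S'=\big\{x\in S:\ |B(x,D)\cap S|\le e^{n(H-\Rc(D)-\delta)}\big\}.
\]
There is a $\gamma>0$ such that, for all large $n$, every $S\subset\Gamma_n$ has
$|S'|\le e^{n(H-\gamma)}$.

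\head{Proof:}
Otherwise there are sets $S'_n$ of this form with $n^{-1}\log|S_n'|\to H$ along
a subsequence. Each contains at most $|S_n'|\,e^{n(H-\Rc(D)-\delta)}$ pairs
within distortion $D$. This contradicts Proposition~4.
\qed

\subsection{Quantization and Separated Blocks}

We return to a general alphabet. Write $\|x\|=\sqrt{\rho(x,o)}$ and fix
$\eta>0$. Choose $L>0$ so that $\tau(x)=\|x\|\mathbf 1\{\|x\|>L\}$ satisfies
$E\tau(X_1)^2<\eta^2$. Cover the compact set $\{\|x\|\le3L\}$ by finitely many
balls centered in it, with radii at most $\eta$ and with $P_1$-null boundaries.
Let $q(x)$ be the center of the first ball containing $x$, or $o$ if there is
none. Then for all $x,y\in A$,
\[
\sqrt{\rho(x,q(x))}\le\eta+\tau(x),\qquad
\sqrt{\rho(q(x),q(y))}\le\sqrt{\rho(x,y)}+2\eta+6\tau(x).
\]
To check the second bound, note that its left side is at most $6L$, which
settles the case $\|x\|>L$. If $\|x\|\le L$ and $y$ is covered, use the triangle
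inequality. If $\|x\|\le L$ and $y$ is not covered, the left side is at most
$L+\eta$, while $\sqrt{\rho(x,y)}\ge2L$.

We apply $q$ to strings letter by letter. Call $x\in A^n$ {\em tame} if
$n^{-1}\sum_i\tau(x_i)^2\le\eta^2$. By the ergodic theorem, $X_1^n$ is
eventually tame. Minkowski's inequality gives
\begin{align}
\sqrt{\rho_n(q(x),q(y))}&\le\sqrt{\rho_n(x,y)}+8\eta
&&\mbox{for tame $x$ and all $y$},\label{eq:q1}\\
\sqrt{\rho_n(x,y)}&\le\sqrt{\rho_n(q(x),q(y))}+4\eta
&&\mbox{for tame $x$ and $y$}.\label{eq:q2}
\end{align}

Let $\Up$ be the finite-valued ergodic process $U_i=q(X_i)$. For the rest of
Section~2, $H$ is its entropy rate, and a subscript $U$ marks its
rate-distortion functions. Since the cells of $q$ have null boundaries,
$\{q(G_n)\}$ is typical for $\Up$ whenever $\{G_n\}$ is typical for $\Xp$.

Abbreviate $D^{[j]}=(\sqrt D+j\eta)^2$, taking $\eta<\sqrt D/8$. A self-coupling
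of $X_1^n$ can be quantized. Conversely, a self-coupling of $U_1^n$ can be lifted
by drawing each copy of $X_1^n$ independently, given its quantized value.
Neither operation increases the mutual information. Since
$E\rho(X_1,U_1)\le4\eta^2$, we obtain
\begin{equation}
\Rc_{n,U}(D^{[4]})\le\Rc_n(D),\qquad
\Rc_n(D^{[4]})\le\Rc_{n,U}(D),\qquad
R(D^{[2]})\le R_U(D).
\label{eq:sandwich}
\end{equation}
The last inequality holds because a reproduction of $\Up$ also reproduces $\Xp$.
The function $\limsup_n\Rc_n$ is thus finite and convex on $(0,\infty)$, hence
continuous. By Lemma~2 and (\ref{eq:sandwich}),
\[
\limsup_n\Rc_n(D^{[8]})\le\Rc_U(D^{[4]})\le\liminf_n\Rc_n(D).
\]
Letting $\eta\downarrow0$ shows that $\Rc(D)$ exists.

The next result is the main step for recurrence times. Its proof adapts the
argument of Kleitman and Winston \cite{KW} for counting independent sets in a
graph.

\head{Proposition 6. Separated Blocks in a Sample Path:}
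Let $D>0$, $r>\Rc(D)$ and $J=\lceil e^{nr}\rceil$. There are events $E_n$, which
hold eventually w.p.1, with the following property. Call $j\in\{0,\ldots,J-1\}$
{\em regular} if $E_n$ holds for the process shifted by $jn$. Let $M_n$ be the
largest size of a set of regular indices whose blocks $X_{jn+1}^{jn+n}$ are
pairwise at distortion greater than $D$. Then $E[M_n]=O(J/n)$.

\head{Proof:}
Put $D_1=D^{[-4]}$. By (\ref{eq:sandwich}) and continuity, we can choose $\eta$
and $\delta>0$ so that $r_1=\Rc_U(D_1)+\delta<r$. Let $\{\Gamma_n\}$ be typical
for $\Up$, and take $\gamma$ from Corollary~5 for $\Up$, $D_1$ and $\delta$. Let
$E_n$ be the event that $X_1^n$ is tame, that $U_1^n\in\Gamma_n$, and that
\begin{equation}
\Pr(U_1^n\mid U_{-\infty}^0)\le e^{-n(H-\gamma/2)}.
\label{eq:cond}
\end{equation}
The left side is the conditional probability of the string that occurred. By the
ergodic theorem, $-n^{-1}\log\Pr(U_1^n\mid U_{-\infty}^0)\to H$. So $E_n$ holds
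eventually.

Write $U^{(j)}=U_{jn+1}^{jn+n}$, and fix a nonrandom set
$\mathcal J\subset\{0,\ldots,J-1\}$. For $j\in\mathcal J$ put
\[
S_j=\Gamma_n\setminus\bigcup_{i\in\mathcal J,\ i<j}B(U^{(i)},D_1),
\]
and define $S_j'$ as in Corollary~5. Let $Z_{\mathcal J}$ count the
$j\in\mathcal J$ for which $U^{(j)}\in S_j'$ and the shifted version of
(\ref{eq:cond}) holds. The set $S_j'$ is determined by $U_{-\infty}^{jn}$, and
has at most $e^{n(H-\gamma)}$ elements. Given $U_{-\infty}^{jn}$, the index $j$
is therefore counted with probability at most $e^{-n\gamma/2}$. It follows that
$E\exp(n\gamma Z_{\mathcal J}/2)\le2^J$. Summing over the $2^J$ sets
$\mathcal J$ and using Jensen's inequality, we get
\[
E\max_{\mathcal J}Z_{\mathcal J}\le\frac{4J\log2}{n\gamma}.
\]

Now suppose that $\mathcal J$ consists of regular indices whose blocks are
pairwise at distortion greater than $D$. By (\ref{eq:q2}), $U^{(j)}\in S_j$ for
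every $j\in\mathcal J$. If $U^{(j)}\notin S'_j$, its ball removes more than
$e^{n(H-r_1)}$ strings from $S_j$. This can happen at most
$|\Gamma_n|e^{-n(H-r_1)}\le e^{nr_1+o(n)}$ times. Therefore
$M_n\le\max_{\mathcal J}Z_{\mathcal J}+e^{nr_1+o(n)}$, and the result follows
because $r_1<r$.
\qed

\subsection{Proof of Theorem 1}

Let $\{G_n\}$ be typical and put $\Gamma_n=q(G_n)$. The upper bounds in (b)
follow from those in (a).

\paragraph{Lower Bounds.}
Put $D_2=D^{[8]}$. For part (a) let $\mathcal Y_n=\Gamma_n$ and $r=\Rc_U(D_2)$.
For part (b) let $\mathcal Y_n=q(A)^n$ and $r=R_U(D_2)$. By (\ref{eq:q1}), when
$X_1^n$ is tame, every admissible match $y$ has
$q(y)\in\mathcal Y_n\cap B(U_1^n,D_2)$.

Fix $\epsilon>0$. Let $C_n$ be the event that $U_1^n\in\Gamma_n$ and that both
$\Pr(U_1^n)$ and $\Pr(U_1^n\mid U_{-\infty}^0)$ are at most
$e^{-n(H-\epsilon)}$. It holds eventually. By Lemma~3, uniformly in
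$u\in\mathcal Y_n$, the event $C_n\cap\{U_1^n\in B(u,D_2)\}$ has probability at
most $e^{-n(r-\epsilon)+o(n)}$. This is true both unconditionally and given
$U_{-\infty}^0$.

Apply the conditional bound to the past blocks at lags
$n\le k\le e^{n(r-2\epsilon)}$. The probability that $C_n$ holds and one of them
lies in $\mathcal Y_n\cap B(U_1^n,D_2)$ is at most $e^{-n\epsilon+o(n)}$. Next,
average the unconditional bound over $u$, and apply Markov's inequality. The
probability that $C_n$ holds and the law of $U_1^n$ gives mass more than
$e^{-n(r-2\epsilon)}$ to $\mathcal Y_n\cap B(U_1^n,D_2)$ is also at most
$e^{-n\epsilon+o(n)}$.

By the Borel-Cantelli lemma, both lower limits are at least $r-2\epsilon$. By
(\ref{eq:sandwich}), $r\ge\Rc(D^{[12]})$ in case (a) and $r\ge R(D^{[10]})$ in
case (b). Now let $\epsilon,\eta\downarrow0$.

\paragraph{Upper Bound for Probabilities.}
Put $D_1=D^{[-4]}$, fix $\delta>0$, and let
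\[
S=\big\{u\in\Gamma_n:\ \Pr\{X_1^n\in G_n,\ X_1^n\mbox{ is tame},\ U_1^n=u\}
\ge e^{-n(H+\delta)}\big\}.
\]
The probability that $X_1^n$ is tame and in $G_n$, while $U_1^n\notin S$, is at
most $|\Gamma_n|e^{-n(H+\delta)}$. This is summable, so $U_1^n\in S$ eventually.
By Corollary~5 at level $D_1$ we have $|S'|\le e^{n(H-\gamma)}$. The classical
AEP and the Borel-Cantelli lemma then give $U_1^n\notin S'$ eventually. Thus
$U_1^n$ has more than $e^{n(H-\Rc_U(D_1)-\delta)}$ neighbors in $S$. By
(\ref{eq:q2}),
\[
P_n(B(X_1^n,D)\cap G_n)\ge e^{-n(\Rc_U(D_1)+2\delta)}
\quad\mbox{eventually, w.p.1.}
\]
Since $\Rc_U(D_1)\le\Rc(D^{[-8]})$, it remains to let $\delta,\eta\downarrow0$.

\paragraph{Upper Bound for Recurrence Times.}
Fix $\epsilon\in(0,1/2)$. Let $D'=D/(1+2\epsilon)$ and $r>\Rc(D')$. Let $G'_m$
be the set of $x\in A^m$ such that $x_1^n\in G_n$ for all $m/2\le n\le m$. Then
$X_1^m\in G_m'$ eventually. Apply Proposition~6 at length $m$ and level $D'$,
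with $J=\lceil e^{mr}\rceil$, and consider the event
\[
V_m=E_m\cap\{X_1^m\in G'_m\}\cap\{T_m(D';G'_m)>mJ\}.
\]
The indices $j<J$ at which the shift of $V_m$ by $jm$ occurs are regular, and
their blocks are pairwise at distortion greater than $D'$. By stationarity,
$\Pr(V_m)\le E[M_m]/J=O(1/m)$.

This is summable along $m_i=\lceil(1+\epsilon)^i\rceil$. So, w.p.1, we have
$T_m(D';G'_m)\le mJ$ for $m=m_i$ and all large $i$. If $m_{i-1}<n\le m_i$ and
$i$ is large, the first $n$ letters of this match lie in $G_n\cap B(X_1^n,D)$.
Hence $\limsup_nn^{-1}\log T_n(D;G_n)\le(1+\epsilon)r$. Let
$r\downarrow\Rc(D')$ and then $\epsilon\downarrow0$.
\qed

\section{Applications to Lossy Compression}

\subsection{The Source as Its Own Codebook}

By Theorem~1, the loss from matching a source against itself is at most
$\Rc(D)-R(D)$. For squared error this difference has a bound that does not
depend on the source. We write $h=\lim_nh(X_1^n)/n$ for the differential entropy
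rate, with $h=-\infty$ if some $P_n$ has no density.

\head{Theorem 7. Sharp Bound on the Loss:}
Let $\Xp$ be a stationary ergodic process in $\RL^d$ with $E|X_1|^2<\infty$, and
let $\rho(x,y)=|x-y|^2$. For $0<D\le2D_0$,
\begin{equation}
\Rc(D)\le R(D_0)+\frac d2\log\frac{4D_0^2}{D(4D_0-D)}.
\label{eq:main}
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] For every $D>0$, w.p.1, the lower and upper limits of both sequences
in (\ref{eq:two}) lie between $R(D)$ and $R(D)+\frac d2\log\frac43$.
\item[(b)] For every $d$ and for each of the two sequences, the constant
$\frac d2\log\frac43$ in (a) cannot be replaced by a smaller one.
\item[(c)] If $h>-\infty$, then $\Rc(D)-R(D)\to0$ as $D\downarrow0$.
\end{itemize}

\head{Remark 2:}
For an i.i.d.\ source with finite variance, Theorems~1 and~14 of \cite{DK}
identify $R_1(P,P,D)$ as the exponent of the ball probability and of the waiting
time in an independent copy of the source. In the range of $D$ covered there,
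part (a) gives
\[
R_1(P,P,D)\le R(D)+\tfrac d2\log\tfrac43.
\]
For comparison, Ziv's bound for dithered scalar quantization followed by
lossless coding is $0.754$ bits per sample \cite{Ziv}.

\head{Historical Remarks:}
The case $D_0=D/2$ of (\ref{eq:main}) is the bound $\Rc(D)\le R(D/2)$ of Blau
and Michaeli \cite{BM}, which limits $\Rc-R$ to half a bit per real sample. The
Gaussian value of $\Rc$ was computed in \cite{LKK}. The constant
$\frac12\log\frac43$ is also the exponent in the classical lower bound for
kissing numbers \cite{Wy}. The proof below uses Sidelnikov's inequality for
point sets on a sphere \cite{Sid}. It plays the role of the concavity of
$F_n(\lambda)$ in $P_n$, which was established in \cite{Fey} and is visible in
(\ref{eq:dual}).

\medskip

The proof of (\ref{eq:main}) rests on the following lemma. It says that, for a
given variance, the Gaussian law is the hardest to couple closely with itself.

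\head{Lemma 8. Gaussian Extremality:}
Let $Z$ be a random vector in $\RL^N$ with $\sigma^2=E|Z-EZ|^2<\infty$, and let
$0\le\theta<1$. The infimum of $I(Z;Z')$ over self-couplings with
$E|Z-Z'|^2\le2(1-\theta)\sigma^2$ is at most
$c(\theta)=-\frac N2\log(1-\theta^2)$.

\head{Proof:}
We may assume $EZ=0$ and $\sigma>0$. The constraint then reads
$E\langle Z,Z'\rangle\ge\theta\sigma^2$.

First let $Z$ take finitely many values. Choose $m$-types on the same support
that converge to its law, and let $\sigma_m^2\to\sigma^2$ be their variances.
After its mean is subtracted, the $m$th type class lies on the sphere of radius
$\sigma_m\sqrt m$ in $\RL^{mN}$. Let $\mu$ be the uniform law on this centered
class, and $\nu$ the uniform law on the sphere.

For $t\ge0$ the kernel $K(x,y)=e^{t\langle x,y\rangle}$ is positive
semidefinite, and $\int K(x,y)\,d\nu(y)$ is constant on the sphere. Therefore
\[
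\iint K\,d\mu\,d\mu-\iint K\,d\nu\,d\nu=\iint K\,d(\mu-\nu)\,d(\mu-\nu)\ge0.
\]
Under $\nu\times\nu$, the cosine of the angle between the two points exceeds
$\theta$ with probability $e^{-mc(\theta)+o(m)}$. Under $\mu\times\mu$, a joint
type $\pi$ has probability at most $e^{-mI_\pi+O(\log m)}$. Taking logarithms
and letting $m\to\infty$, we find
\[
\min_\pi\big[I_\pi+t\big(\theta\sigma^2-E_\pi\langle Z,Z'\rangle\big)\big]
\le c(\theta)\qquad\mbox{for all }t\ge0.
\]
The minimum is over the compact convex set of self-couplings. The bracket is
continuous and convex in $\pi$, and affine in $t$. By the minimax theorem, a
single $\pi$ satisfies the inequality for all $t\ge0$. This $\pi$ meets the
constraint and has $I_\pi\le c(\theta)$.

For general $Z$, let $\hat Z$ be its conditional expectation given a finite
partition, with variance $\hat\sigma^2$ close to $\sigma^2$. Couple $\hat Z$
with itself as above, using the parameter $\theta\sigma^2/\hat\sigma^2<1$. Then
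draw $Z$ and $Z'$ independently from their conditional laws given $\hat Z$ and
$\hat Z'$. This changes neither the mutual information nor the expected inner
product. Let $\hat\sigma\to\sigma$.
\qed

\head{Proof of Theorem 7:}
Fix $n$ and $\epsilon>0$. There is a reproduction $Y$ of $X_1^n$ with
$E\rho_n(X_1^n,Y)\le D_0+\epsilon$ and $I(X_1^n;Y)\le nR_n(D_0)+\epsilon$. By
rounding, we may take $Y$ to have countably many values. Let
$\theta=1-D/(2D_0+2\epsilon)$. For each value of $Y$, apply Lemma~8 with $N=nd$
to the conditional law of $X_1^n$.

This yields a vector $\tilde X$ with law $P_n$. The conditional variance given
$Y=y$ is at most the conditional mean of $|X_1^n-y|^2$, so
$E\rho_n(X_1^n,\tilde X)\le2(1-\theta)(D_0+\epsilon)=D$. Also,
\[
I(X_1^n;\tilde X)\le I(X_1^n;Y)+I(X_1^n;\tilde X\mid Y)
\le nR_n(D_0)-\frac{nd}2\log(1-\theta^2)+2\epsilon.
\]
Letting $\epsilon\downarrow0$ proves (\ref{eq:main}) for $\Rc_n$ and $R_n$, and
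hence in the limit. Part (a) is the case $D_0=D$, combined with Theorem~1(b).

For (c), let $a=\inf_{D_0>0}[R(D_0)+\frac d2\log D_0]$. This is finite by the
Shannon lower bound $R(D_0)\ge h-\frac d2\log(2\pi eD_0/d)$. By
(\ref{eq:main}), $\limsup_{D\downarrow0}[\Rc(D)+\frac d2\log D]\le a$. On the
other hand, $R(D)+\frac d2\log D\ge a$ for every $D$. Part (c) follows.

For (b), fix $\eta\in(0,1)$ and $m\ge1$. Form $\Xp$ by concatenating independent
blocks of $m$ letters, each uniform on the shell
\[
\Sigma=\{z\in\RL^{md}:\ (1-\eta)m\le|z|^2\le m\},
\]
with a uniformly random phase. This process is stationary and ergodic. Since
$E|X_1|^2\le1$, we have $R(1)=0$. By Stirling's formula,
$m^{-1}\log\vol(\Sigma)=\frac d2\log(2\pi e/d)-\epsilon_m$, where
$\epsilon_m\to0$.

Condition on the phase and on the past, and let $y$ be any $n$-string that the
source can emit. Let $x'$ be the part of $X_1^n$ made of complete blocks, and let
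$y'$ be the corresponding part of $y$. Then $x'$ is uniform on a product of
shells, $|x'|^2\le n$, and $|y'|^2\ge(1-\eta)(n-4m)$. If $\rho_n(X_1^n,y)\le1$,
then
\[
\big|x'-\tfrac12y'\big|^2=\tfrac12|x'|^2+\tfrac12|x'-y'|^2-\tfrac14|y'|^2
\le\tfrac{3+\eta}4\,n+m.
\]
Comparing volumes, this has probability at most $e^{-nb+o(n)}$, uniformly in
$y$, where $b=\frac d2\log\frac4{3+\eta}-\epsilon_m$. As in the lower bounds of
Section~2.5, both sequences in (\ref{eq:two}) then have lower limit at least $b$
when $D=1$. Let $m\to\infty$ and then $\eta\downarrow0$.
\qed

\subsection{A Code With No Shared Past}

The idealized code assumes that the decoder knows the past exactly.
Proposition~6 shows that the same rate is available without this assumption.

Let $A$ be compact, and let $q_0$ be a finite quantizer with
$\rho(x,q_0(x))\le\eta^2<D$ for all $x$. Divide the message into frames of
$J=\lceil e^{nr}\rceil$ blocks of length $n$. Each frame starts with an empty
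dictionary. If the next block is within distortion $D$ of a dictionary entry,
the encoder sends a flag and the index of that entry. Otherwise it sends a flag
and the quantized block, and both sides add the quantized block to the
dictionary. Every block is reproduced with distortion at most $D$.

\head{Corollary 9. Rate of the Dictionary Code:}
Let $\Xp$ be stationary and ergodic on a compact alphabet, and assume (A1) and
(A2). If $r>\Rc((\sqrt D-\eta)^2)$, the expected rate of this code is at most
$r+o(1)$ nats per letter as $n\to\infty$.

\head{Proof:}
The unmatched blocks in a frame are pairwise at distortion greater than
$(\sqrt D-\eta)^2$. By Proposition~6, their expected proportion is at most
$\Pr(E_n^c)+O(1/n)$, which tends to zero. Each of them costs $O(n)$ nats. Each
matched block costs $nr+O(1)$ nats.
\qed

In particular, for a bounded source in $\RL^d$ with squared error, any
$r>R(D)+\frac d2\log\frac43$ will do once $\eta$ is small enough.

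\section{Densities and Small Balls}

Let $\Xp$ take values in $\RL^d$, with finite variance and $h>-\infty$. Let $f_n$
be the density of $P_n$. The theorem of Barron \cite{Bar} and Orey \cite{Ore}
states that
\begin{equation}
-\frac1n\log f_n(X_1^n)\to h\wpone.
\label{eq:BO}
\end{equation}
For fixed $n$, the average of $f_n$ over a small ball about $X_1^n$ is close to
$f_n(X_1^n)$. But Lebesgue's differentiation theorem does not say how small the
ball must be. The next result shows that, on the exponential scale, the required
distortion level does not depend on $n$.

\head{Theorem 10. Densities and Balls for Ergodic Sources:}
Let $\Xp$ be a stationary ergodic process in $\RL^d$ with $E|X_1|^2<\infty$ and
$h>-\infty$, and let $\rho(x,y)=|x-y|^2$.

(a) With probability one,
\[
\lim_{n\to\infty,\ D\downarrow0}\ -\frac1n\log
\frac{P_n(B(X_1^n,D))}{\vol(B(X_1^n,D))}=h.
\]

(b) Let $Q$ be an absolutely continuous probability measure on $\RL^d$ with
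$H(P_1\|Q)<\infty$. With probability one,
\[
\lim_{n\to\infty,\ D\downarrow0}\ \frac1n\log
\frac{P_n(B(X_1^n,D))}{Q^n(B(X_1^n,D))}
=\lim_{n\to\infty}\frac1nH(P_n\|Q^n).
\]

The proof is in the Appendix. Theorem~8 of \cite{DK} gives the repeated limit in
(b) with $D\downarrow0$ first. It gives the opposite order for i.i.d.\ sources,
under additional integrability conditions. That theorem also allows singular
$Q$, which we do not treat.

\head{Remark 3:}
Theorems~1(b), 7(c) and 10(a) together give a recurrence formula for
differential entropy. Under the assumptions of Theorem~10,
\[
\lim_{D\downarrow0}\ \limsup_{n\to\infty}\
\Big|\frac1n\log T_n(D)+\frac d2\log\frac{2\pi eD}d-h\Big|=0\wpone.
\]

\appendix
\section{Proof of Theorem 10}

Write $N=nd$, and let $\varphi_t$ be the centered Gaussian density with
covariance $tI$, in the dimension given by the context. We first reduce the
theorem to a statement about Gaussian smoothing. We then prove that statement
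for $P_n$ and for $Q^n$.

\paragraph{Step 1: From Gaussian Kernels to Balls.}
Let $\mu_n$ be probability measures on $\RL^N$, let $x_n\in\RL^N$, and put
$a_n(D)=\mu_n(B(x_n,D))/\vol(B(x_n,D))$. Suppose that
\begin{equation}
\frac1n\log(\mu_n*\varphi_t)(x_n)\to\ell\in\RL
\qquad\mbox{as }n\to\infty,\ t\downarrow0.
\label{eq:heat}
\end{equation}
We claim that $n^{-1}\log a_n(D)\to\ell$ as $n\to\infty$ and $D\downarrow0$.

Bounding $\varphi_{D/d}$ from below on the ball, and using Stirling's formula,
gives
\begin{equation}
a_n(D)\le C\sqrt N\,(\mu_n*\varphi_{D/d})(x_n).
\label{eq:ballup}
\end{equation}
This proves the upper bound. For the lower bound, let $\chi$ be chi-square with
$N+2$ degrees of freedom. A standard Gaussian vector in $\RL^N$ has the law of
$\sqrt\chi$ times an independent uniform point of the unit ball. Thus
\begin{equation}
(\mu_n*\varphi_t)(x_n)=E\,a_n(t\chi/n).
\label{eq:mix}
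\end{equation}

Fix $\eta\in(0,1/2)$, and take $c>0$ such that
$\Pr\{|\chi/N-1|>\eta\}\le e^{-cn}$ for large $n$. Let
$0<\epsilon<\min\{\eta,c/3\}$. Choose $t_0$ so that the left side of
(\ref{eq:heat}) is within $\epsilon$ of $\ell$ for all $t\le t_0$ and all large
$n$. For $D\le dt_0$, (\ref{eq:ballup}) gives
$a_n(D)\le C\sqrt Ne^{n(\ell+\epsilon)}$. For $D>dt_0$, we have
$a_n(D)\le1/\vol(B(x_n,dt_0))\le e^{C'n}$ for some constant $C'$.

If $t$ is below a threshold that does not depend on $n$, Chernoff's bound gives
$\Pr\{\chi/N>t_0/t\}\le e^{-n(C'+|\ell|+1)}$. For large $n$, the event
$|\chi/N-1|>\eta$ then contributes at most $\frac12e^{n(\ell-\epsilon)}$ to
(\ref{eq:mix}). So $a_n(D')\ge\frac12e^{n(\ell-\epsilon)}$ for some $D'$ between
$(1-\eta)dt$ and $(1+\eta)dt$. Enlarging this ball, we obtain
\[
a_n((1+\eta)dt)\ge\frac12\Big(\frac{1-\eta}{1+\eta}\Big)^{N/2}e^{n(\ell-\epsilon)}.
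\]
Since $\eta$ is arbitrary, the claim follows.

\paragraph{Step 2: The Source.}
Let $p_t=f_n*\varphi_t$. We show that, w.p.1, (\ref{eq:heat}) holds with
$\mu_n=P_n$, $x_n=X_1^n$ and $\ell=-h$. Fix $\epsilon>0$.

Let $\mathcal M$ be the centered maximal operator over Euclidean balls. Stein
and Str\"omberg \cite{SS} proved that
$\vol\{\mathcal Mf>s\}\le CN\|f\|_1/s$ in $\RL^N$, with $C$ absolute. Hence
\[
\Pr\big\{\mathcal Mf_n(X_1^n)>e^{-n(h-2\epsilon)},\
f_n(X_1^n)\le e^{-n(h-\epsilon)}\big\}\le CNe^{-n\epsilon}.
\]
By (\ref{eq:mix}) we have $p_t\le\mathcal Mf_n$. So (\ref{eq:BO}) and the
Borel-Cantelli lemma give $\sup_tp_t(X_1^n)\le e^{-n(h-2\epsilon)}$ eventually.

For the lower bound we use a reversed martingale argument, in the manner of Rota
\cite{Rot}. Let $W_i$ be independent Brownian motions in $\RL^d$, independent of
$\Xp$, and put $Y_i(t)=X_i+W_i(t)$. The vector $Y(t)=Y_1^n(t)$ has density $p_t$.

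Choose $k$ with $h(X_1^k)<k(h+\epsilon)$. Relative entropy with respect to a
Gaussian law is lower semicontinuous, and the second moments of $Y_1^k(t)$
converge as $t\downarrow0$. So there is a $t_1>0$ with
$h(Y_1^k(t_1))<k(h+\epsilon)$. The process $\{Y_i(t_1)\}$ is stationary and
ergodic, and its entropy rate is finite and less than $h+\epsilon$. By
(\ref{eq:BO}) for this process, $Y(t_1)$ eventually lies in
\[
\Omega_n=\{p_{t_1}\ge e^{-n(h+2\epsilon)}\},
\qquad\mbox{and}\qquad\vol(\Omega_n)\le e^{n(h+2\epsilon)}.
\]

Put $a=e^{-n(h+3\epsilon)}$ and take times $t_1>t_2>\cdots>t_m>0$. Let $C_j$ be
the set of paths $(y_1,\ldots,y_m)$ such that $y_1\in\Omega_n$ and $j$ is the
first index with $p_{t_j}(y_j)\le a$. The vector $(Y(t_1),\ldots,Y(t_j))$ has
density
\[
p_{t_j}(y_j)\prod_{i<j}\varphi_{t_i-t_{i+1}}(y_i-y_{i+1}).
\]
Let $\nu$ be the measure on paths with density
$\prod_{i<m}\varphi_{t_i-t_{i+1}}(y_i-y_{i+1})$. Under $\nu$ the first point has
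Lebesgue measure as its marginal, and the increments are Gaussian. The
probability of $C_j$ is thus at most $a\,\nu(C_j)$. The sets $C_j$ are disjoint,
so their total probability is at most $a\vol(\Omega_n)\le e^{-n\epsilon}$.

This bound does not depend on the times chosen. By continuity and the
Borel-Cantelli lemma, the event
\[
\Xi_n=\{p_t(Y(t))\ge a\mbox{ for all }0<t\le t_1\}
\]
holds eventually. By conditional dominated convergence,
$\Pr(\Xi_n\mid\Xp)\to1$ w.p.1. Therefore, eventually and for all $t\le t_1$,
\[
p_{2t}(X_1^n)=E\big[p_t(Y(t))\mid\Xp\big]\ge a/2.
\]
This proves (\ref{eq:heat}) for $P_n$. Part (a) now follows from Step~1.

\paragraph{Step 3: The Reference Measure.}
Let $g$ be the density of $Q$, and let $g_t=g*\varphi_t$. Both $h(X_1)$ and
$H(P_1\|Q)$ are finite, so $\log f_1(X_1)$ and $\log g(X_1)$ are integrable.
Also $g_t\to g$ almost everywhere as $t\downarrow0$. We check that
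$\sup_{t\le1}|\log g_t(X_1)|$ is integrable.

For the positive part, use $g_t\le\mathcal Mg$. The maximal inequality gives
$\int_{\{\mathcal Mg>1\}}\sqrt{\mathcal Mg}<\infty$. On this set, apply the
inequality $uv\le u\log^+u+e^v$ with $u=f_1$ and $v=\frac12\log\mathcal Mg$. It
shows that $E\log^+\mathcal Mg(X_1)<\infty$.

For the negative part, let $\Phi$ be the standard Gaussian law on $\RL^d$. Let
$\kappa(x)$ be the supremum of $\Phi(b)/Q(b)$ over balls $b$ centered at $x$.
Using the ball of radius $\sqrt t$, we get
$g_t(x)\ge c\,e^{-|x|^2}/\kappa(x)$ for $t\le1$, with $c=c(d)>0$. Besicovitch's
maximal inequality \cite[Theorem~2.19]{Mat} gives $Q\{\kappa>s\}\le C/s$.
Consequently
\[
\tfrac12E\log^+\kappa(X_1)\le H(P_1\|Q)+\log\int\max\{1,\sqrt\kappa\}\,dQ<\infty.
\]

By dominated convergence, $E\sup_{t\le t_0}|\log g_t(X_1)-\log g(X_1)|\to0$ as
$t_0\downarrow0$. Since $(Q^n*\varphi_t)(X_1^n)=\prod_ig_t(X_i)$, the ergodic
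theorem now gives (\ref{eq:heat}) w.p.1, with $\mu_n=Q^n$ and
$\ell=E\log g(X_1)$. By Step~1 and part (a), the double limit in (b) equals
$-h-E\log g(X_1)$. This is $\lim_nn^{-1}H(P_n\|Q^n)$.
\qed

\end{document}
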